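# A Contraction Proof of Short-Time Convergence for the Quasilinearization Method in Semilinear Parabolic Boundary Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Dehghan Nayyeri and Kamyad stated that quasilinearization of a semilinear parabolic boundary control problem converges linearly, on a short time interval, to the unique solution of the optimality system. When the states are bounded, as their argument requires, we prove this in every dimension from one barrier function and Banach's fixed point theorem. No optimization theory or $L^\infty$ regularity theorem is needed. Their stated assumptions do not imply bounded states. Without that property, we show that the theorem remains true in dimensions $k\le 12$ and can fail in every dimension $k\ge 13$. Their further claim, that the optimal control is unique on intervals of arbitrary length, is false even for smooth data. We give a counterexample.

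## Keywords

Quasilinearization; Optimal Boundary Control; Maximum Principle; Contraction; Nonuniqueness

## 1. Introduction

Quasilinearization [2] replaces a nonlinearity $f(y)$ by its tangent $f(v)+f_y(v)(y-v)$ at the previous iterate $v$. Applied to a tracking problem, it produces a sequence of linear-quadratic problems. For boundary control of semilinear parabolic equations with bounded $f_y$ and $f_{yy}$, Dehghan Nayyeri and Kamyad [1] make two principal assertions.

- **Theorem 7 of [1].** For a small final time $T$, the optimality system has a unique solution. The iterates converge to it at least linearly from any bounded starting function.
- **Theorem 8 of [1].** The optimal control is unique for every $T$. This is deduced from Theorem 7 by splitting the time interval.

The purpose of this note is a simpler proof of the first assertion. The second cannot be proved, because it is false (Example 1).

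The only earlier proof of Theorem 7 known to us is the one in [1]. It constructs a solution of the optimality system from the existence of an optimal control and the first-order conditions. It obtains the iterates from linear-quadratic control theory, and the boundedness of the state and costate from Raymond and Zidani [3]. It then combines energy estimates in several norms.

Here the optimality system is written as $y=\Phi(y,y)$ and the method as $y^n=\Phi(y^{n-1},y^n)$. An elementary maximum-norm estimate puts a factor $T$ in front of the differences of $\Phi$. Existence, uniqueness, solvability of each step and convergence then follow together.

One hypothesis needs care. Theorem 1 of [1] asserts that the states are bounded, and the convergence proof there depends on this. However, the stated assumptions allow $f(\cdot,\cdot,0)$ to be merely square integrable. We therefore name boundedness as a condition (B), and determine exactly the dimensions in which it can be omitted.

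The tools are not new. Subtracting the equations and using the Lipschitz property of the control formula are already steps in [1]. Short-time contraction is a familiar approach to forward-backward systems [4] [5], and barriers are classical [6]. The expansion of the cost in Section 5 follows Ahmad Ali, Deckelnick and Hinze [7]. Nonuniqueness of optimal controls was shown by Pighin [8] for elliptic equations, and by Christof and Hafemeyer [9] for abstract problems in which a desired control may also be varied. Example 1 adapts Pighin's idea of tuning the target until two minima have equal value.

Sections 2-4 contain the complete proof under (B). Section 5 applies it to optimal controls. Section 6 removes (B) for $k\le12$, using a known heat kernel bound. Section 7 gives the counterexamples, and Section 8 concludes.

## 2. The State Equation

All data are fixed on a time interval $(0,T_0)$. For $0<T\le T_0$, put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. The state equation is

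$$y_t+Ay=f(t,x,y)\ \text{ in }Q,\qquad \partial_{\nu_A}y+cy=u\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{1}$$

The assumptions are those of [1].

- **(A1)** $\Omega\subset\mathbb R^k$, $k\ge2$, is a bounded $C^{2,\beta}$ domain with outer normal $\nu$. We have $Ay=-\sum\partial_j(a_{ij}\partial_iy)$ and $\partial_{\nu_A}y=\sum a_{ij}\partial_iy\,\nu_j$, where $a_{ij}\in C^{1,\beta}(\overline\Omega)$ and $\sum a_{ij}\xi_i\xi_j\ge\mu|\xi|^2$ with $\mu>0$. The functions $c$ and $y_0$ are bounded.
- **(A2)** $f$ is measurable in $(t,x)$, and $f(\cdot,\cdot,0)$ is square integrable.
- **(A3)** $f$ is $C^2$ in $y$, with $|f_y|,|f_{yy}|\le M$.

Given (A3), condition (A2) is equivalent to the Nemytskii condition in [1]. We write $f(y)$ for $f(t,x,y(t,x))$ and $\|\cdot\|_r$ for the norm of $L^r(Q)$. The symbol $\|\cdot\|_\infty$ is also used on $\Omega$ and $\Sigma$. The letter $C$ denotes constants depending only on the data, and not on $T$. Solutions are weak solutions in

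$$W=\{z\in L^2(0,T;H^1(\Omega)) : z_t\in L^2(0,T;H^1(\Omega)')\}.$$

For a measurable $d$ with $|d|\le M$, consider the linear problem

$$z_t+Az=dz+h,\qquad \partial_{\nu_A}z+cz=g,\qquad z(0)=z_0. \tag{2}$$

By the classical theorem of Lions [10, Ch. III], it has a unique solution for square integrable data, and

$$\|z\|_W\le C_T\big(\|z_0\|_{L^2(\Omega)}+\|h\|_2+\|g\|_{L^2(\Sigma)}\big) \tag{3}$$

uniformly in $d$. We need no information on how $C_T$ depends on $T$.

**Lemma 1** *Let $z$ solve (2). If $z_0,h,g\le0$, then $z\le0$. If $z_0,h,g$ are bounded, then*

$$\|z\|_\infty\le C\big(\|z_0\|_\infty+\|g\|_\infty+T\|h\|_\infty\big), \tag{4}$$

*and the trace of $z$ on $\Sigma$ has the same bound.*

**Proof.** For the first claim, test (2) with $z^+$. The trace inequality $\|v\|_{L^2(\partial\Omega)}^2\le\epsilon\|\nabla v\|_{L^2(\Omega)}^2+C_\epsilon\|v\|_{L^2(\Omega)}^2$ absorbs the term containing $c$. This leaves $\frac{d}{dt}\|z^+\|^2_{L^2(\Omega)}\le C\|z^+\|^2_{L^2(\Omega)}$ with $z^+(0)=0$, so $z^+=0$.

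For the second, take $0\le\rho\in C^2(\overline\Omega)$ with $\nabla\rho=\nu$ on $\partial\Omega$, for instance a cut-off signed distance plus a constant. Put

$$\psi=\exp\big((1+\|c\|_\infty)\rho/\mu\big),\qquad K=M+\|A\psi\|_\infty .$$

Then $\psi\ge1$ and $(K-d)\psi+A\psi\ge0$ in $Q$, while $\partial_{\nu_A}\psi+c\psi\ge1$ on $\Sigma$. Hence

$$\bar z=e^{Kt}\psi(x)\big(\|z_0\|_\infty+\|g\|_\infty+t\|h\|_\infty\big)$$

solves (2) with data at least $|z_0|$, $|h|$, $|g|$. The first claim, applied to $\pm z-\bar z$, gives $|z|\le\bar z$. This inequality passes to traces. ∎

Let $G_d(h,g)$ be the solution of (2) with $z_0=0$. Let $\widetilde G_d(h)$ be the solution of

$$-p_t+Ap=dp+h,\qquad \partial_{\nu_A}p+cp=0,\qquad p(T)=0 .$$

By time reversal, (3) and Lemma 1 also apply to $\widetilde G_d$. Finally, let $w$ solve (2) with $d=0$, $h=f(0)$, $g=0$ and $z_0=y_0$. The boundedness condition is the following.

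- **(B)** $w$ is bounded on $(0,T_0)\times\Omega$.

By Lemma 1, (B) holds whenever $f(0)$ is bounded. It says exactly that bounded controls give bounded states. Indeed, if $y$ solves (1), then $f(y)-f(0)=dy$ with $|d|\le M$, and $y-w=G_0(dy,u)=G_d(dw,u)$. For bounded $u$, therefore, $y$ is bounded if and only if $w$ is.

## 3. The Optimality System

Let $\alpha>0$, let $y_d$ and $a\le b$ be bounded functions, and put $U_{ad}=\{u\in L^2(\Sigma):a\le u\le b\}$. The control problem is

$$\min_{u\in U_{ad}}J(u)=\tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|u\|_{L^2(\Sigma)}^2,\qquad y\text{ solves (1)}. \tag{5}$$

Let $\Pi(s)=\max\{a,\min\{b,s\}\}$. This map is bounded and 1-Lipschitz. For $v\in L^2(Q)$, consider the following system for $(y,p,u)\in W\times W\times U_{ad}$:

$$
\begin{aligned}
y_t+Ay&=f(v)+f_y(v)(y-v), & \partial_{\nu_A}y+cy&=u, & y(0)&=y_0,\\
-p_t+Ap&=f_y(v)p+y_d-y, & \partial_{\nu_A}p+cp&=0, & p(T)&=0,\\
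u&=\Pi(p/\alpha)\ \text{ on }\Sigma .
\end{aligned}\tag{6}
$$

The last line is the sign condition (1.30) of [1]. With $v=y$, (6) is the *optimality system* (1.32)-(1.34) of [1]. With $v=y^{n-1}$, it is the *quasilinearization step* (1.35)-(1.37), which defines $(y^n,p^n,u^n)$.

For $v,y\in L^2(Q)$, define

$$F(v,y)=f(v)-f(0)+f_y(v)(y-v),\qquad P(v,y)=\widetilde G_{f_y(v)}(y_d-y),$$

$$\Phi(v,y)=w+G_0\big(F(v,y),\,\Pi(P(v,y)/\alpha)\big).$$

Then (6) is equivalent to $y=\Phi(v,y)$, together with $p=P(v,y)$ and $u=\Pi(p/\alpha)$.

By (A3), $|F(y,y)|\le M|y|$, and

$$|F(v,y)-F(v',y')|\le M|y-y'|+2M|v-v'|\qquad\text{if }v'=v\text{ or }v'=y'. \tag{7}$$

Indeed, in both cases the difference equals $f(v)-f(v')+f_y(v)\big((y-y')-(v-v')\big)$. Also, for $p=P(v,y)$ and $p'=P(v',y')$, subtraction gives

$$p-p'=\widetilde G_{f_y(v)}\big((f_y(v)-f_y(v'))p'-(y-y')\big). \tag{8}$$

## 4. The Quasilinearization Method

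**Theorem 1** *Assume (A1)-(A3), and either (B) or $k\le12$. There is $T_1>0$, depending only on the data, with the following properties for $T\le T_1$. The optimality system has exactly one solution $(y^*,p^*,u^*)$ in $W\times W\times U_{ad}$. For every $y^0\in L^\infty(Q)$, each quasilinearization step has exactly one solution in that space, and*

$$\|y^n-y^*\|_W+\|p^n-p^*\|_W+\|u^n-u^*\|_{L^2(\Sigma)}=O(2^{-n}). \tag{9}$$

*Under (B), moreover, $\|y^n-y^*\|_\infty\le\min\{\tfrac12,CT\}\,\|y^{n-1}-y^*\|_\infty$.*

The fixed point step is stated separately because Section 6 uses it again.

**Lemma 2** *Let $X$ be a Banach space, $\Phi:X\times X\to X$, $R>0$ and $0<\theta\le\frac13$. Suppose that $\|\Phi(y,y)\|\le\frac12(R+\|y\|)$ for all $y$. Suppose also that*

$$\|\Phi(v,y)-\Phi(v',y')\|\le\theta\big(\|v-v'\|+\|y-y'\|\big) \tag{10}$$

*whenever $v'=v$, and whenever $v'=y'$ with $\|y'\|\le R$. Then $y=\Phi(y,y)$ has a unique solution $y^*$. For each $v$, the equation $y=\Phi(v,y)$ has a unique solution, and it satisfies $\|y-y^*\|\le\frac{\theta}{1-\theta}\|v-y^*\|$.*

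**Proof.** The map $y\mapsto\Phi(y,y)$ preserves the closed ball of radius $R$, has no fixed point outside it, and is a $2\theta$-contraction on it. This gives $y^*$. Each map $\Phi(v,\cdot)$ is a $\theta$-contraction of $X$. By (10), its fixed point satisfies $\|y-y^*\|\le\theta(\|v-y^*\|+\|y-y^*\|)$. ∎

**Proof of Theorem 1 under (B).** Take $X=L^\infty(Q)$, with norm $\|\cdot\|$. By Lemma 1, $\Phi$ maps $X\times X$ into $X$.

No weak solution is lost by working in $X$. Suppose that $y\in W$ solves (6) with $v\in X$ or $v=y$. Then $F(v,y)=dy+h$ with $|d|\le M$ and $h$ bounded, so $y=w+G_d(dw+h,u)$ is bounded.

Now apply (4) to the definitions of $\Phi$ and $P$, and to (8):

$$\|\Phi(y,y)\|\le C(1+T\|y\|), \tag{11}$$

$$\|p'\|\le CT(1+\|y'\|),\qquad \|p-p'\|\le CT\big(\|y-y'\|+\|p'\|\,\|v-v'\|\big). \tag{12}$$

Since $\Pi$ is 1-Lipschitz, (4), (7) and (12) give, for $v'=v$ or $v'=y'$,

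$$\|\Phi(v,y)-\Phi(v',y')\|\le CT\big(\|y-y'\|+(1+\|y'\|)\,\|v-v'\|\big). \tag{13}$$

Fix one $C$ for (11) and (13). Set $R=2C$ and $\theta=C(1+R)T$, and choose $T_1\le T_0$ so that $\theta\le\frac13$ for $T\le T_1$. Lemma 2 gives the unique solution, the unique iterates and the maximum-norm rate.

Finally, use (7) and (12) with $(v,y)=(y^{n-1},y^n)$ and $v'=y'=y^*$. They show that $u^n-u^*$ and $F(y^{n-1},y^n)-F(y^*,y^*)$ are uniformly $O(2^{-n})$. So is the source in (8). Estimate (3) yields (9). ∎

## 5. Application to the Control Problem and Uniqueness

In this section $a_{ij}=a_{ji}$. This is implicit in [1], where $A$ also serves as its own adjoint.

Since $f$ is Lipschitz in $y$, the usual Picard iteration gives a unique solution $y[u]\in W$ of (1). A difference of states solves (2) with $h=0$ and $z_0=0$, so

$$\|y[u']-y[u]\|_W\le C_T\|u'-u\|_{L^2(\Sigma)}. \tag{14}$$

The embedding $W\subset L^2(Q)$ is compact. Passing to the limit in (1) therefore shows that $y[u_n]\to y[u]$ in $L^2(Q)$ whenever $u_n\rightharpoonup u$ in $L^2(\Sigma)$.

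For $u,u'\in U_{ad}$, put $y=y[u]$, $p=P(y,y)$, $Y=y[u']-y$ and $U=u'-u$. Expand the squares in $J$. Then test the equation for $p$ with $Y$, and the equation for $Y$ with $p$. As in [7], the result is

$$J(u')-J(u)=\tfrac12\|Y\|_2^2+\tfrac\alpha2\|U\|^2_{L^2(\Sigma)}+\int_\Sigma(\alpha u-p)U-\int_Qp\,\big(f(y+Y)-f(y)-f_y(y)Y\big). \tag{15}$$

The next lemma is standard. Its proof is included because we need it without (B).

**Lemma 3** *Under (A1)-(A3), with symmetric $a_{ij}$, problem (5) has a minimizer for every $T$. Every minimizer gives a solution of the optimality system.*

**Proof.** The set $U_{ad}$ is weakly compact and $J$ is weakly lower semicontinuous, so a minimizer exists. Let $u$ be one, let $\tilde u\in U_{ad}$, and take $u'=u+\tau(\tilde u-u)$ with $\tau\downarrow0$.

The last integral in (15) has modulus at most $M\|p\min\{2,|Y|\}\|_2\|Y\|_2$. By (14) and dominated convergence, this is $o(\tau)$. Hence $\int_\Sigma(\alpha u-p)(\tilde u-u)\ge0$ for all $\tilde u\in U_{ad}$, which means that $u=\Pi(p/\alpha)$. ∎

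Combining Lemma 3 with Theorem 1 gives the following.

**Corollary 1** *Under the assumptions of Theorem 1, with symmetric $a_{ij}$ and $T\le T_1$, the limit $u^*$ is the unique optimal control.*

For longer intervals, [1] minimizes the cost on consecutive subintervals and joins the results. This procedure is not equivalent to (5). Each subproblem sets the costate to zero at its own final time, and so ignores the effect of its control on later costs. Examples 1 and 2 show that neither the uniqueness claim nor the equivalence holds in general.

## 6. Unbounded States

Let $k\le12$, and do not assume (B). The same proof works in $L^{14/5}(Q)$, with the following estimates in place of (4).

**Lemma 4** *For $k\le12$, $|d|\le M$ and square integrable $h,g$,*

$$\|G_d(h,0)\|_{14/5}\le C\|h\|_2,\qquad \|G_d(h,0)\|_{14/3}\le C\|h\|_{14/5},$$

$$\|G_d(h,0)\|_{L^{13/6}(\Sigma)}\le C\|h\|_{7/4},\qquad \|G_d(0,g)\|_{14/5}\le C\|g\|_{L^{13/6}(\Sigma)}.$$

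*The first three estimates also hold for $\widetilde G_d$.*

**Proof.** By the first part of Lemma 1, $|G_d(h,g)|\le Z$, where $Z\ge0$ solves (2) with $d,c,h,g,z_0$ replaced by $M,-\|c\|_\infty,|h|,|g|,0$.

We use Theorem 1.1 of [12]. It applies to uniformly elliptic operators with bounded real time-independent coefficients and a bounded Robin coefficient on a bounded Lipschitz domain. It gives a heat kernel $\Gamma$, continuous up to the boundary, with

$$|\Gamma(t,x,\xi)|\le Ct^{-k/2}e^{-|x-\xi|^2/(Ct)}\le C'\big(\sqrt t+|x-\xi|\big)^{-k},\qquad 0<t\le T_0 .$$

With $\delta=|t-\tau|^{1/2}+|x-\xi|$, Duhamel's formula gives

$$Z(t,x)\le C\int_Q\delta^{-k}|h(\tau,\xi)|+C\int_\Sigma\delta^{-k}|g(\tau,\xi)| .$$

When $g=0$ this also holds for the trace on $\Sigma$: by continuity for bounded $h$, and then by monotone convergence.

What remains is the usual estimate for potentials (cf. [13]). Let $D,D'\in\{Q,\Sigma\}$ have parabolic dimensions $m,m'$, namely $k+2$ for $Q$ and $k+1$ for $\Sigma$. A $\delta$-ball of radius $\ell$ meets $D$ in measure at most $C\ell^m$. So $\delta^{-k}$ is bounded in $L^{m/k,\infty}(D)$ uniformly in the other variable, and likewise for $D'$. Since $m,m'>k$, this kernel maps $L^1(D)$ to $L^{m'/k,\infty}(D')$ and $L^{m/(m-k),1}(D)$ to $L^\infty(D')$.

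Marcinkiewicz interpolation [14, Ch. V] and Hölder's inequality show that it maps $L^r(D)$ to $L^s(D')$ whenever

$$1<r<s<\infty,\qquad m(1-1/r)+m'/s\ge k .$$

In each of the four cases of the lemma, equality holds at $k=12$, and the inequality holds for $k<12$. Extension by zero to $(0,T_0)$ makes the constants independent of $T$. ∎

**Proof of Theorem 1 for $k\le12$.** Take $X=L^{14/5}(Q)$, with norm $\|\cdot\|$. Let $\varepsilon$ denote positive quantities that depend only on the data and $T$, and tend to $0$ with $T$.

By Lemmas 1 and 4, $\Phi(v,y)\in X$ for all $v,y\in L^2(Q)$, so no weak solution is lost. Also $\|w\|$, $\|y_d\|$ and $\sup_{u\in U_{ad}}\|G_0(0,u)\|$ are at most $\varepsilon$. Hölder's inequality gives

$$\|h\|_2+\|h\|_{7/4}\le\varepsilon\|h\|,\qquad \|p'h\|_{7/4}\le\|p'\|_{14/3}\|h\| .$$

Thus Lemma 4 replaces (11)-(13) by

$$\|\Phi(y,y)\|\le\varepsilon(1+\|y\|),\qquad \|p'\|_{14/3}\le\varepsilon+C\|y'\|,$$

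$$\|p-p'\|_{L^{13/6}(\Sigma)}+\|\Phi(v,y)-\Phi(v',y')\|\le\varepsilon\|y-y'\|+(\varepsilon+C\|y'\|)\,\|v-v'\|,$$

where $v'=v$ or $v'=y'$. Fix one $\varepsilon$ for these estimates. For small $T$, Lemma 2 applies with $R=2\varepsilon$ and $\theta=\frac14$. It gives existence, uniqueness and $\|y^n-y^*\|=O(3^{-n})$.

The bounds in (9) for $u^n$ and $y^n$ follow from the last display, (7) and (3). For $p^n$, note that $|f_y(v)-f_y(y^*)|\le2M|v-y^*|^{4/5}$. Hence

$$\|(f_y(y^{n-1})-f_y(y^*))p^*\|_2\le2M\|y^{n-1}-y^*\|^{4/5}\|p^*\|_{14/3}.$$

Since $3^{-4/5}<\frac12$, (8) and (3) complete the proof. ∎

## 7. Counterexamples

In all three examples $A=-\Delta$, $c=0$, $y_0=0$, $a=-1$ and $b=1$. The weight $\alpha>0$ is arbitrary.

**Example 1** *Let $f(y)=\sin y-y$, so that (A1)-(A3) and (B) hold. For every $\Omega$ as in (A1) and every $T>0$, there is $y_d\in C_c^\infty(Q)$ for which (5) has two optimal controls with different states. Thus Theorem 8 of [1] is false.*

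**Proof.** We have $y[0]=0$ and $y[1]\ne0$, and $f$ vanishes only at $0$. So there is $\varphi\in C_c^\infty(Q)$ with $\int_Q\varphi f(y[1])>0$. Put

$$E(u)=\tfrac12\|y[u]\|_2^2+\tfrac\alpha2\|u\|^2_{L^2(\Sigma)},\qquad N(u)=\int_Q\varphi f(y[u]),\qquad \sigma=\sup_{0\ne u\in U_{ad}}\frac{N(u)}{E(u)}>0 .$$

For $r=2+2/k$ we have $|f(y)|\le2|y|^r$ and the continuous embedding $W\subset L^r(Q)$ [11, Ch. II, §3]. By (14), $|N(u)|\le C'E(u)^{1+1/k}$ for some $C'$. Since $E$ is bounded on $U_{ad}$, it follows that $\sigma<\infty$. It also follows that $E$ stays away from $0$ along a maximizing sequence $u_n$.

Pass to a subsequence with $u_n\rightharpoonup\bar u$ and $E(u_n)\to E_\infty>0$. Then $N(\bar u)=\sigma E_\infty>0$ and $E(\bar u)\le E_\infty$. Hence $y[\bar u]\ne0$, and $\bar u$ attains the supremum.

Now take $y_d=-(\varphi_t+\Delta\varphi)/\sigma$. Since $f_y(0)=0$, the costate of the zero control is $\varphi/\sigma$. By (15),

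$$J(u)-J(0)=E(u)-N(u)/\sigma\ge0\qquad\text{for all }u\in U_{ad},$$

with equality at both $0$ and $\bar u$. ∎

This is consistent with Corollary 1, because $T_1$ depends on $y_d$.

**Example 2** *Consecutive minimization can fail to give an optimal control, even when $f=0$.*

**Proof.** Let $T=1$. By Lemma 1, all admissible states satisfy $|y|\le L$ for some $L$. Take $y_d=0$ for $t<\frac12$ and $y_d=L+1$ for $t>\frac12$, and use any partition with a node at $\frac12$.

The subproblems before time $\frac12$ give $u=0$ and $y=0$. The joined solution therefore has $y_d-y=0$ for $t<\frac12$ and $y_d-y\ge1$ afterwards. By comparison, its costate for the full problem satisfies $p\ge\min\{\frac12,1-t\}$. Thus $\Pi(p/\alpha)>0=u$ for $t<\frac12$. By Lemma 3, $u$ is not optimal. ∎

**Example 3** *Let $k\ge13$, let $\Omega$ be the unit ball, and let $y_d=0$. There is a fixed $f$ satisfying (A2)-(A3) such that the optimality system has at least two solutions for arbitrarily small $T$. Thus (B) cannot be omitted from Theorem 1 in these dimensions.*

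**Proof.** Take $T_0=1$. Fix a unit vector $e$ and a nonzero $\chi\ge0$ in $C_c^\infty\big((\frac12,1)\times\{|x|<\frac12\}\big)$. With $\lambda_j=2^{-j}$, define

$$\varphi=\sum_{j\ge1}\lambda_j^{-13/4}\,\chi\Big(\frac t{\lambda_j^2},\frac{x-(1-\lambda_j)e}{\lambda_j}\Big),\qquad \eta=\varphi_t+\Delta\varphi,\qquad h=\eta_t-\Delta\eta .$$

The terms have disjoint compact supports in $(0,1)\times\Omega$. The $j$th term of $h$ has $L^2$ norm $C\lambda_j^{(2k-25)/4}$, which is summable. By (3), the series for $\eta$ and $\varphi$ converge in $W$. Put

$$f(t,x,y)=h(t,x)+1-\cos\big(y-\eta(t,x)\big).$$

This function satisfies (A2)-(A3). For $\lambda=\lambda_j$ and $T=\lambda^2$, the triple $(\eta,\varphi,0)$ solves the optimality system. By Lemma 3, it suffices to show that $u=0$ is not optimal when $j$ is large.

Let $r=|x-(1+\lambda)e|$, so that $r\ge\lambda$ on $\overline\Omega$. The function $\zeta=t^{-k/2}e^{-r^2/(4t)}$ is smooth on $\overline Q$, solves the heat equation, and vanishes at $t=0$. The control $\tau\partial_\nu\zeta$ is admissible for small $\tau$.

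The difference $Y=y[\tau\partial_\nu\zeta]-\eta$ solves $Y_t-\Delta Y=1-\cos Y$. Lemma 1 gives first $\|Y\|_\infty=O(\tau)$, and then $\|Y-\tau\zeta\|_\infty=O(\tau^2)$. By (15),

$$J(\tau\partial_\nu\zeta)-J(0)=\frac{\tau^2}2\Big(\int_Q\zeta^2+\alpha\int_\Sigma|\partial_\nu\zeta|^2-\int_Q\varphi\zeta^2\Big)+O(\tau^3). \tag{16}$$

Integrating first over $0<t<\infty$ gives

$$\int_Q\zeta^2\le C\int_\Omega r^{2-2k}\le C\lambda^{2-k},\qquad \int_\Sigma|\partial_\nu\zeta|^2\le C\int_{\partial\Omega}r^{-2k}\le C\lambda^{-k-1}.$$

On the support of the $j$th term of $\varphi$ we have $\zeta\ge\lambda^{-k}/C$. Hence $\int_Q\varphi\zeta^2\ge\lambda^{-k-5/4}/C$. For large $j$ the bracket in (16) is negative, so $u=0$ is not optimal. ∎

## 8. Conclusions

For bounded states, the short-time convergence theorem of [1] follows from the barrier estimate (4) and Banach's theorem, with a contraction factor of order $T$. Under (A1)-(A3) alone, the theorem holds for all data precisely when $k\le12$. With symmetric coefficients, it gives a unique optimal control on short intervals. For arbitrary final times, optimal controls need not be unique, and consecutive minimization need not find one.
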